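# A Large δ Buys Exactly a Few Hand-Picked Public Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, on i.i.d. data from a countable domain, $(\varepsilon,c/n)$-differential privacy solves the same tasks as publishing some hand-picked records, each with probability about $c/n$, and protecting the rest with exponentially small $\delta$. Consequently, for learning distributions to error $\alpha$, any $\delta$ well below $1/(\alpha n)$ can be made exponentially small. We also find the exact $\delta$ at which the trapdoor class of Bun, Kamath, Mouzakis, and Singhal becomes privately learnable.

## 1 Introduction

What can a differentially private learner with $n$ samples do at $\delta=10/n$ that it cannot do when $\delta$ is negligible? Such values of $\delta$ are usually dismissed because they allow a mechanism to publish a few random records [DR14]. That example does not tell us what else they allow.

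The question arises naturally in distribution learning. Bun, Kamath, Mouzakis, and Singhal [BKMS24] constructed a "trapdoor" class that is learnable to a fixed error in total variation distance, but not privately so with $\delta=O(1/n)$. Afzali et al. [AAB+26] later proved that a class learnable to *every* error is privately learnable. At a fixed error the separation stands, but it depends on the constant hidden in $O(1/n)$. Indeed, running an $m$-sample learner on a random subsample is $(0,m/n)$-DP (cf. [WLF16]).

Subsampling shrinks $\varepsilon$ and preserves $n\delta$. So every solvable task has a *threshold* $\kappa$: for each $\varepsilon>0$, the smallest feasible $\delta$ is $(\kappa+o(1))/n$. We ask what this number measures.

**Question 1.1.** *What can be learned with $\delta=c/n$? Is it any more than can be learned with $c$ public samples and negligible $\delta$?*

When $\delta$ is below a suitable inverse polynomial in $n$, Bun et al. [BGH+23] showed that it can be made exponentially small. The trapdoor class rules out such a theorem for $\delta=c/n$ with large $c$. For one fixed pair of neighboring datasets, a private mechanism can be viewed as revealing the differing record with probability $\delta$ [KOV15]. However, that description changes with the pair.

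We give one description that covers all records at once.

**Theorem 1.2** (Informal version of Theorem 3.6). *On i.i.d. data, every $(\varepsilon,\delta)$-DP mechanism with $n$ samples can be simulated to any accuracy in two stages.*

1. *A selection rule reads $2n$ records and publishes some of the first $n$. On every input, each is published with probability at most $\delta$.*
2. *An algorithm reads the published records and $N$ fresh ones. It is $(1,e^{-\Omega(N)})$-DP in the fresh ones.*

*Conversely, every such pair yields a private mechanism with essentially the same value of $n\delta$.*

If the data distribution can be learned even roughly, the published records can be replaced by synthetic ones.

**Theorem 1.3** (Informal version of Theorem 3.8). *On a class that is learnable to error $\gamma$, every $(\varepsilon,\delta)$-DP mechanism with $n$ samples can be simulated, up to error $O(\gamma n\delta)$, by a mechanism with exponentially small $\delta$.*

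The case $\delta=1$ recovers the qualitative theorem of [AAB+26]. The case $\gamma=1$ gives amplification as in [BGH+23] whenever $\delta\ll1/n$. Between these extremes, we find that a learner with error $\alpha$ gains nothing from $\delta\ll1/(\alpha n)$. Trapdoor classes show that this is tight, and they answer the second half of Question 1.1.

**Theorem 1.4** (Informal version of Theorems 4.4 and 4.5).

1. *For the class of [BKMS24] with key weight $w$, the threshold at confidence $1-\beta$ is exactly $(1-\beta)k/w$. Here $k$ is an explicitly described number of key samples. With their parameters, the threshold is $\Theta(1/\alpha^3)$, the order of their non-private sample bound.*
2. *There are classes with threshold $\Theta(1/\alpha)$ that, under negligible $\delta$, need arbitrarily many i.i.d. public samples.*

Our selection rule runs the mechanism and publishes the records whose replacement would have made the output much less likely. The main step shows that, given the published records, the law of the output is *learnable* from fresh data. A learnable law can be sampled privately. The number of samples used is polynomial in $n$ when $\varepsilon$, $n\delta$ and the accuracy are fixed. We do not know whether it can be made polynomial for all $\delta$, and we do not consider running time.

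**Related Work.** Learning with both public and private samples goes back to [BNS13], and was studied for distributions in [BBC+23]. Alon, Bassily, and Moran [ABM19] showed that a PAC class needs either no public samples or $\Omega(1/\alpha)$ of them. Our Corollary 3.9 has the same flavor. The private sampler we use is from [GKM21, BGH+23, KKMV23, AAB+26], and feeding a learner synthetic samples is the strategy of [AAB+26]. Lemma 3.2 is a weighted form of the thickness argument of Raz and McKenzie [RM99]. Fixing a few coordinates so that the others are well spread is familiar from [GLM+16]. Our lower bounds use tracing, in the tradition of [BS98, BUV14].

## 2 Preliminaries

**General Notation.** The domain $\mathcal X$ is countable, and outputs lie in an arbitrary measurable space. We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. For a distribution $D$ and $u\in\mathcal X^T$, we let $D^T(u)=\prod_{i\in T}D(u_i)$. The restriction of $v$ to the positions in $T$ is $v_T$. The law of the output of $M$ on $n$ samples from $D$ is $M(D^n)$. For discrete distributions, $d_{\rm TV}(P,Q)=\sum_x(P(x)-Q(x))_+$. Appendix A collects some standard facts.

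**Definition 2.1** (Differential privacy [DMNS06]). A mechanism $M$ is $(\varepsilon,\delta)$-DP *in position $i$* if
$$\mathbb P[M(x)\in E]\le e^\varepsilon\,\mathbb P[M(x')\in E]+\delta$$
for all events $E$ and all $x,x'$ differing only in position $i$. It is $(\varepsilon,\delta)$-DP if this holds in every position. Throughout, $\varepsilon$ is finite.

**Definition 2.2** (Selection). A *selection rule* is a randomized map $\sigma$ from $\mathcal X^q$ to subsets of $[q]$. Its *rate* is $\sum_{i\in[q]}\sup_v\mathbb P[i\in\sigma(v)]$. An algorithm $B(T,u;Z)$ is *$(\varepsilon',\delta')$-semi-private* if it is $(\varepsilon',\delta')$-DP in $Z\in\mathcal X^N$ for every fixed $(T,u)$. Running $(\sigma,B)$ on $D$ means drawing $V\sim D^q$ and $Z\sim D^N$ independently, setting $T=\sigma(V)$, and returning $B(T,V_T;Z)$.

Thus $c$ i.i.d. public samples correspond to the rule of rate $c$ that reads $c$ records and publishes them all.

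**Definition 2.3** (Threshold). A *task* consists of a class $\mathcal H$ of distributions, a measurable set of acceptable outputs for each $D\in\mathcal H$, and a confidence $1-\beta\in(0,1)$. An algorithm *solves* it if the infimum over $D\in\mathcal H$ of its success probability exceeds $1-\beta$. The *threshold* $\kappa$ is the infimum of $n\delta$ over all $n,\varepsilon,\delta$ such that an $(\varepsilon,\delta)$-DP mechanism with $n$ samples solves the task.

By Fact A.1, if $c>\kappa$ and $\varepsilon>0$, then the task has an $(\varepsilon,c/n)$-DP solution for all large $n$. In the task of *learning $\mathcal H$ to error $\alpha$*, the acceptable outputs are all distributions within distance $\alpha$ of $D$. In particular, learners may be improper.

## 3 The Reduction and Proofs

Fix an $(\varepsilon,\delta)$-DP mechanism $M$ on $\mathcal X^n$ and an accuracy $\eta\in(0,1)$. Since $\mathcal X^n$ is countable, the laws $M(x)$ have finite densities $f(x,\cdot)$ with respect to a single probability measure $\mu$.

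Our rule $\sigma$ reads $q=2n$ records $v$. Let $x=(v_1,\dots,v_n)$, and let $x^{(i)}$ be $x$ with its $i$-th entry replaced by $v_{n+i}$. The rule secretly draws $Y\sim M(x)$. It then puts each $i\in[n]$ into $T$ independently with probability
$$\left(1-e^\varepsilon\frac{f(x^{(i)},Y)}{f(x,Y)}\right)_+ .$$
Let $h_T(v,y)$ be the joint density of $(T,Y)$ given $v$, so that $\sum_Th_T(v,y)=f(x,y)$. Define
$$f_j(v,y)=\begin{cases}f(x^{(j)},y),&j\le n,\\ f(x,y),&j>n.\end{cases}$$
Each $f_j$ is a probability density in $y$ that does not depend on $v_j$.

We will show that the law of $Y$ given $(T,V_T)$ can be estimated from fresh data (Lemma 3.3). Sampling privately from that law then gives Theorem 3.6. We begin with the only step that uses the privacy of $M$.

**Lemma 3.1.** *For every $v$ and $i\in[n]$, we have $\mathbb P[i\in\sigma(v)]\le\delta$. Moreover, $h_T\le e^\varepsilon f_j$ for every $j\in[q]\setminus T$.*

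*Proof.* The probability equals $\int(f(x,y)-e^\varepsilon f(x^{(i)},y))_+\,d\mu$. This is at most $\delta$, by privacy applied to the event on which the integrand is positive. For $j\le n$, the event $j\notin T$ has density $\min\{f(x,y),e^\varepsilon f_j(v,y)\}$ in $y$, and this bounds $h_T$. For $j>n$, use $h_T(v,y)\le f(x,y)$. ∎

So $\sigma$ has rate at most $n\delta$. Let $k=\lfloor n\delta/\eta\rfloor$, and let $\mathcal T$ be the family of subsets of $[n]$ of size at most $k$. By Markov's inequality,
$$\mathbb P[\sigma(v)\notin\mathcal T]\le\eta.\tag{1}$$
Set
$$R=\frac{e^\varepsilon q|\mathcal T|}{\eta},\qquad s=\left\lceil\frac{2qR}{\eta^2}\right\rceil,\qquad b=qs=O\!\left(\frac{e^\varepsilon(n+1)^{3+\lfloor n\delta/\eta\rfloor}}{\eta^3}\right).\tag{2}$$

Now fix a distribution $D$. Let $\mathbb E_j$ denote averaging over $v_j\sim D$, and let $\mathbb E_S$ denote averaging over all positions in $S$. The next lemma removes a little mass so that no unpublished record has much influence. It is used only in the analysis.

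**Lemma 3.2.** *There are functions $0\le\tilde h_T\le h_T$, for $T\in\mathcal T$, such that $\tilde h_T\le R\,\mathbb E_j\tilde h_T$ for all $j\notin T$, and*
$$\sum_{T\in\mathcal T}\ \mathbb E_{V\sim D^q}\int(h_T-\tilde h_T)(V,y)\,d\mu\le\eta .$$

*Proof.* Fix $T$ and $y$, and let $\tau=e^\varepsilon/R$. Starting from $h^0=h_T(\cdot,y)$, define
$$h^{t+1}(v)=h^t(v)\cdot\mathbf 1\left[\mathbb E_jh^t(v)\ge\tau f_j(v,y)\text{ for all }j\notin T\right].$$
Let $\tilde h_T(\cdot,y)$ be the decreasing limit. It is measurable in $y$.

If $\tilde h_T(v,y)>0$, then $v$ passed every test. Dominated convergence and Lemma 3.1 give $\mathbb E_j\tilde h_T\ge\tau f_j\ge\tilde h_T/R$ at $(v,y)$.

To bound the mass removed, call a set on which only $v_j$ varies a *$j$-line*. Both sides of the $j$-th test are constant on each $j$-line. The first time a line fails its test, its average is below $\tau f_j$, and the whole line is set to zero. Every removal arises in this way, so
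$$\mathbb E_V(h_T-\tilde h_T)(V,y)\le\tau\sum_{j\notin T}\mathbb E_Vf_j(V,y).$$
Integrating over $y$ and summing over $T$ gives at most $\tau q|\mathcal T|=\eta$. ∎

Let $\Omega=\{(T,u):T\in\mathcal T,\ u\in\mathcal X^T\}$. For $(T,u)\in\Omega$, define
$$G_{T,u}(y)=\mathbb E_{[q]\setminus T}\,h_T(v,y)\Big|_{v_T=u},\qquad g_{T,u}=\int G_{T,u}\,d\mu .$$
The rule publishes $(T,u)$ with probability $D^T(u)g_{T,u}$. Given this outcome, $Y$ has density $G_{T,u}/g_{T,u}$.

To estimate $G_{T,u}$, arrange $b$ fresh samples in an array $Z=(Z_{j,a})_{j\in[q],a\in[s]}$. Let $\hat G_{T,u}(y)$ be the average of $h_T(v,y)$ over all choices of indices $(a_j)_{j\notin T}$, where $v_T=u$ and $v_j=Z_{j,a_j}$ for $j\notin T$. Let $\hat g_{T,u}=\int\hat G_{T,u}\,d\mu\le1$. Computing these requires no knowledge of $D$.

**Lemma 3.3.** *Let $\mathrm{err}=\sum_{(T,u)\in\Omega}D^T(u)\|\hat G_{T,u}-G_{T,u}\|_1$. Then $\mathbb E_Z[\mathrm{err}]\le3\eta$.*

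*Proof.* Fix $T,u,y$, and write $J=[q]\setminus T$. Let $W$ be the same average with $\tilde h_T$ in place of $h_T$. Its mean is $\tilde G=\mathbb E_J\tilde h_T$.

For $S\subseteq J$, repeated use of Lemma 3.2 gives $\tilde h_T\le R^{|S|}\mathbb E_S\tilde h_T$. Averaging over $J\setminus S$ yields $\mathbb E_{J\setminus S}\tilde h_T\le R^{|S|}\tilde G$. So two terms of $W$ whose indices agree exactly on $S$ have expected product
$$\mathbb E_S\left[(\mathbb E_{J\setminus S}\tilde h_T)^2\right]\le R^{|S|}\tilde G^2 .$$
Two random index vectors agree in each position independently with probability $1/s$. Hence
$$\mathbb E W^2\le(1+R/s)^q\,\tilde G^2\le e^{\eta^2/2}\tilde G^2\le(1+\eta^2)\tilde G^2,$$
and therefore $\mathbb E|W-\tilde G|\le\eta\tilde G$.

The remainder $\hat G_{T,u}(y)-W$ is nonnegative and has mean $G_{T,u}(y)-\tilde G$. Thus
$$\mathbb E\,|\hat G_{T,u}(y)-G_{T,u}(y)|\le\eta\tilde G+2\,(G_{T,u}(y)-\tilde G).$$
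Multiply by $D^T(u)$, integrate over $y$, and sum over $\Omega$. The first term contributes at most $\eta$. By Lemma 3.2, the second contributes at most $2\eta$. ∎

We next recall how an estimator of a law yields a private sample from it. We include the proof to fix the constants.

**Proposition 3.4** (cf. [GKM21, BGH+23, KKMV23, AAB+26]). *Let $z\mapsto Q_z$ map batches of a fixed size to distributions with densities with respect to $\mu$. Let $\varepsilon'\in(0,1]$ and $\delta'\in(0,1/2)$. There is an $(\varepsilon',\delta')$-DP mechanism using $K=O(\log(1/(\eta\delta'))/\varepsilon')$ batches with the following property. On i.i.d. batches distributed as $Z$, and for every distribution $Q\ll\mu$, its output law is within $8\,\mathbb E\,d_{\rm TV}(Q_Z,Q)+\eta$ of $Q$.*

*Proof.* Take $K=\lceil8+(8/\varepsilon')\log(1/(\eta\delta'))\rceil$. Using the shared randomness of Fact A.2, compute the index $I_{Q_z}$ for each batch $z$. Let $I$ be the most frequent index, with ties going to the smallest, and let $C$ be its multiplicity. Release $Y_I$ if $C+\mathrm{Lap}(1/\varepsilon')>5K/8$. Otherwise return a fixed output.

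For privacy, condition on the shared randomness. Changing one record changes at most one index. If $I$ is unchanged, the Laplace noise gives $\varepsilon'$-DP. Otherwise $C\le K/2+1$ on both inputs, and each releases a point with probability at most $\delta'$.

For accuracy, the expected fraction of indices different from $I_Q$ is at most $2\,\mathbb E\,d_{\rm TV}(Q_Z,Q)$. So this fraction exceeds $1/4$ with probability at most $8\,\mathbb E\,d_{\rm TV}(Q_Z,Q)$. When it does not, the output equals $Y_{I_Q}$ except with probability $\eta$. Finally, $Y_{I_Q}\sim Q$. ∎

The converse direction must protect the records that a selection rule reads but does not publish.

**Lemma 3.5.** *Let $\sigma$ be any selection rule of rate $c$ on $q$ records, and let $B$ be $(\varepsilon',\delta')$-semi-private on $N$ records. For every $\eta\in(0,1)$ there is a mechanism on $q+N$ records that is $\left(\varepsilon'',\frac{c+N\delta'+\eta}{q+N}\right)$-DP for some finite $\varepsilon''$. On every $D$, its output law is within $\eta$ of that of $(\sigma,B)$.*

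*Proof.* With probability $\eta/q$, replace the output of $\sigma$ by a uniformly random subset of $[q]$. Suppose $v,v'$ differ in position $i$. An outcome $(T,v_T)$ with $i\notin T$ now has probability at least $2^{-q}\eta/q$ on both inputs. Outcomes with $i\in T$ have total probability at most $\delta_i:=\sup_v\mathbb P[i\in\sigma(v)]+\eta/q$.

So the modified pair is $(\log(q2^q/\eta),\delta_i)$-DP in position $i\le q$. It is $(\varepsilon',\delta')$-DP in the other $N$ positions. Randomly permuting the input first replaces these additive terms by their average. ∎

We can now prove the main theorem.

**Theorem 3.6.** *Let $M$ be $(\varepsilon,\delta)$-DP on $n$ records, let $\eta\in(0,1)$, and let $b$ be as in (2). There is a selection rule $\sigma$ of rate at most $n\delta$ with the following property. For all $\varepsilon'\in(0,1]$ and $\delta'\in(0,1/2)$, there is an $(\varepsilon',\delta')$-semi-private $B$ on*
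$$N=O\!\left(\frac b{\varepsilon'}\log\frac1{\eta\delta'}\right)$$
*records such that, on every $D$, the output law of $(\sigma,B)$ is within $26\eta$ of $M(D^n)$.*

*Consequently, the threshold of any task is the infimum of the rates of the rules $\sigma$ such that, for every small $\delta'>0$, some $(1,\delta')$-semi-private algorithm on $O(\log(1/\delta'))$ records solves the task together with $\sigma$.*

*Proof.* Use the rule constructed above. If $T\notin\mathcal T$, then $B$ returns a fixed output. Otherwise it applies Proposition 3.4, with $Q_Z$ the normalization of $\hat G_{T,u}$. By Fact A.3,
$$d_{\rm TV}(Q_Z,\,G_{T,u}/g_{T,u})\le\|\hat G_{T,u}-G_{T,u}\|_1/g_{T,u}.$$
The outcome $(T,u)$ has probability $D^T(u)g_{T,u}$. By (1) and Lemma 3.3, the total error is at most $\eta+8\,\mathbb E[\mathrm{err}]+\eta\le26\eta$.

If $M$ solves a task, then so does $(\sigma,B)$ once $\eta$ is small enough. So the infimum of the rates is at most $\kappa$. Conversely, for a rule of rate $c$ as in the statement, Lemma 3.5 with $\eta\to0$ gives $\kappa\le c+O(\delta'\log(1/\delta'))$. Let $\delta'\to0$. ∎

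We now use an estimate $\hat D$ of $D$ to avoid publishing anything. The natural plan is to take the published records from $\hat D$ and the others from real data. The difficulty is that tuples from the erroneous part of $\hat D$ may receive very large total weight. We prevent this by imposing on synthetic records the same publication limit that real records obey.

**Lemma 3.7.** *From the array $Z$ and a distribution $\hat D$, one can define a distribution $\hat Q\ll\mu$ such that, for every $D$,*
$$d_{\rm TV}(\hat Q,M(D^n))\le3n\delta\,d_{\rm TV}(\hat D,D)+3\,\mathrm{err}+\eta .$$

*Proof.* Call $\lambda:\Omega\to[0,\infty)$ *feasible* if
$$\lambda(T,u)\le\hat D^T(u)\,\hat g_{T,u}\qquad\text{and}\qquad\sum_{(T,u):\,i\in T,\ u_i=z}\lambda(T,u)\le\delta\hat D(z)$$
for all $(T,u)\in\Omega$, $i\in[n]$ and $z\in\mathcal X$. The feasible set is closed and dominated by a summable function, so it is compact in $\ell_1$. Choose a feasible $\lambda$ of maximum total mass $|\lambda|$. Let $\hat Q$ be the normalization of
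$$\hat F=\sum_{(T,u):\,\hat g_{T,u}>0}\lambda(T,u)\,\hat G_{T,u}/\hat g_{T,u}.$$

For the analysis, put $t=d_{\rm TV}(\hat D,D)$ and $D_0=\min\{D,\hat D\}$. Let $P(T,u)=D^T(u)g_{T,u}$ and $\hat P(T,u)=D^T(u)\hat g_{T,u}$. By Lemma 3.1,
$$\sum_{(T,u):\,i\in T,\ u_i=z}P(T,u)\le\delta D(z).\tag{3}$$

We first bound $|\lambda|$ from below. By (3), the function $D_0^T(u)\min\{g_{T,u},\hat g_{T,u}\}$ is feasible. The inequality $1-\prod a_i\le\sum(1-a_i)$ for $a_i\in[0,1]$, together with (3), gives
$$\sum_{\Omega}\left(D^T(u)-D_0^T(u)\right)g_{T,u}\le n\delta\sum_z(D(z)-D_0(z))=n\delta t.$$
Therefore $|\lambda|\ge|P|-n\delta t-\mathrm{err}\ge|\hat P|-n\delta t-2\,\mathrm{err}$.

Next, let $\lambda'(T,u)=\lambda(T,u)D_0^T(u)/\hat D^T(u)$, with $0/0=0$. The first feasibility constraint gives $\lambda'\le\hat P$. The second, by the calculation just made, gives $|\lambda|-|\lambda'|\le n\delta t$. Since also $\lambda'\le\lambda$,
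$$\|\lambda-\hat P\|_1\le2(|\lambda|-|\lambda'|)+|\hat P|-|\lambda|\le3n\delta t+2\,\mathrm{err}.$$

The density $F$ of $M(D^n)$ is within $\eta$ of $\sum_\Omega D^T(u)G_{T,u}$ in $L_1$, by (1). So $\|\hat F-F\|_1\le\|\lambda-\hat P\|_1+\mathrm{err}+\eta$. Fact A.3 completes the proof. ∎

**Theorem 3.8.** *Suppose that $\mathcal H$ can be learned non-privately from $m$ samples with expected error at most $\gamma$. Let $M,\eta,b,\varepsilon',\delta'$ be as in Theorem 3.6. There is an $(\varepsilon',\delta')$-DP mechanism on $O\!\left(\frac{m+b}{\varepsilon'}\log\frac1{\eta\delta'}\right)$ records whose output law, on every $D\in\mathcal H$, is within $24\gamma n\delta+81\eta$ of $M(D^n)$.*

*Proof.* By convexity, we may make the learner deterministic by averaging its output over its coins. From a batch of $m+b$ records, compute $\hat D$, the array $Z$, and then $\hat Q$. Lemmas 3.3 and 3.7 give $\mathbb E\,d_{\rm TV}(\hat Q,M(D^n))\le3\gamma n\delta+10\eta$. Apply Proposition 3.4. ∎

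When $M$ is itself a distribution learner, it supplies its own estimate $\hat D$.

**Corollary 3.9.** *Suppose that an $(\varepsilon,\delta)$-DP mechanism with $n$ samples learns $\mathcal H$ to error $\alpha$ with probability $0.9$, and that $\delta\le1/(1000\alpha n)$. Then for all $\varepsilon'\in(0,1]$ and $\delta'\in(0,1/2)$, an $(\varepsilon',\delta')$-DP mechanism learns $\mathcal H$ to the same error $\alpha$ with probability $0.8$, using $O_{n,\varepsilon,\alpha}(\log(1/\delta')/\varepsilon')$ samples.*

*Proof.* By Fact A.4, we may take $\gamma=4\alpha$ in Theorem 3.8. Then $24\gamma n\delta\le0.096$. Choose $\eta$ with $81\eta=0.004$. ∎

## 4 The Trapdoor Classes and Proofs

We recall the class $\mathcal H_w$ of [BKMS24], where $w\in(0,1)$. A member is specified by $d\ge2$ and $p\in[0,1]^d$. With probability $w$, a sample is a *key*, drawn from $P_p=\bigotimes_j\mathrm{Bern}(p_j)$. Otherwise it is a *lock sample*: for a uniform $j\in[d]$, it equals $+j$ with probability $p_j$ and $-j$ otherwise.

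For $a=(a^+,a^-)\in[0,1]^2$ and a scalar $p\in[0,1]$, write $|a|=a^++a^-$ and
$$\Lambda(p,a)=\big((1-w)p-a^+\big)_++\big((1-w)(1-p)-a^-\big)_+ .$$
Given an output $\hat D$, set $a_j^\pm=\min\{1,d\hat D(\pm j)\}$. Then $\frac1d\sum_j|a_j|\le1$, and
$$d_{\rm TV}(D,\hat D)=\sum_{\text{keys }z}(D(z)-\hat D(z))_++\frac1d\sum_j\Lambda(p_j,a_j).\tag{4}$$

This leads to a one-coordinate problem. Let $\pi$ be a distribution on $[0,1]$, and draw $p\sim\pi$ and $U\sim\mathrm{Bern}(p)^k$. Define
$$r_k(\pi)=\min\left\{\mathbb E\Lambda(p,\varphi(U))\ :\ \varphi:\{0,1\}^k\to[0,1]^2,\ \mathbb E|\varphi(U)|\le1\right\},\qquad r_k=\sup_\pi r_k(\pi).$$
Both are nonincreasing in $k$.

If $\varphi$ violates the constraint by $\theta$, dividing it by $1+\theta$ repairs it and increases $\Lambda$ by at most $2\theta$. Given $p$, the expectations of $\Lambda(p,\varphi(U))$ and $|\varphi(U)|$ are Lipschitz in $p$, uniformly in $\varphi$. Hence $r_k(\pi)$ is continuous in $\pi$ in the Wasserstein distance.

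We will prove that error below $w+r_{k-1}$ forces a mechanism to leak $k$ keys, and that publishing $k$ keys suffices for any error above $w+r_k$. In this section, $o(1)$ refers to $d\to\infty$ with all other parameters fixed, uniformly over mechanisms. We start with a tracing lemma.

**Lemma 4.1.** *Let $(\xi,U)$ have full support on a finite set $\Xi\times\{0,1\}^\ell$, with the bits of $U$ independent given $\xi$. Take $d$ independent copies $(\xi_j,U_j)$, and let $X$ be the $\ell\times d$ matrix with columns $U_j$. Suppose a mechanism maps $X$ to $a_1,\dots,a_d\in[0,1]^2$. There is a random set $T\subseteq[\ell]$ such that:*

1. *If the mechanism is $(\varepsilon,\delta)$-DP in row $i$, then $\mathbb P[i\in T]\le\delta+o(1)$.*
2. *With probability $1-o(1)$, there is a map $\varphi:\{0,1\}^T\to[0,1]^2$ such that, for every $(\zeta,u)$, the average of $a_j$ over the cell $\{j:(\xi_j,U_j)=(\zeta,u)\}$ is within $o(1)$ of $\varphi(u_T)$.*

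*Proof.* Let $P$ be the law of $(\xi,U)$, and define
$$A(\zeta,u)=\frac1d\sum_ja_j\,\frac{\mathbf 1[(\xi_j,U_j)=(\zeta,u)]}{P(\zeta,u)}.$$
Put $i\in T$ if $\|A(\zeta,u)-A(\zeta,u')\|_\infty>d^{-1/3}$ for some $\zeta$ and some $u,u'$ differing only in bit $i$.

Suppose the mechanism is run with row $i$ replaced by zeros, while $A$ is still computed from the true $X$. Condition on the output, all $\xi_j$, and the other rows. Each difference above is then an average of $d$ independent bounded terms. These terms have mean zero, because the bits of $U$ are independent given $\xi$. By Hoeffding's inequality, $i\in T$ has probability $o(1)$ in this experiment. Privacy bounds its true probability by $e^\varepsilon o(1)+\delta$.

Next, in the true experiment, condition on $X$ and the output. The $\xi_j$ are independent, with laws $P(\cdot\mid U_j)$. So $A(\zeta,u)-A(\zeta',u)$ is also an average of independent bounded terms of mean zero. With probability $1-o(1)$, all these differences are at most $d^{-1/3}$.

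On that event, any two cells with the same $u_T$ have values of $A$ within $(\ell+1)d^{-1/3}$ of each other. By the law of large numbers for the cell sizes, $A$ is within $o(1)$ of the cell averages. Let $\varphi(u_T)$ be the average over any one cell with that value of $u_T$. ∎

We apply the lemma to a learner under a prior in which the coordinates have i.i.d. parameters $\xi_j$, with $p_j=p(\xi_j)$. Condition on which samples are keys, on the lock samples, and on the parameters and key bits of the coordinates that the lock samples hit. Only boundedly many coordinates are hit. On the others, the keys form the rows of a matrix as in Lemma 4.1. Since $\Lambda$ is convex in $a$, Jensen's inequality within each cell shows that, with probability $1-o(1)$,
$$\frac1d\sum_j\Lambda(p_j,a_j)\ge\mathbb E\Lambda(p(\xi),\varphi(U_T))-o(1)\qquad\text{and}\qquad\mathbb E|\varphi(U_T)|\le1+o(1).\tag{5}$$
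Here $T$ and $\varphi$ are held fixed, and the expectations are over a fresh copy of $(\xi,U)$.

**Lemma 4.2.** *Let $k\ge1$ and $\alpha<w+r_{k-1}$. Every $(\varepsilon,\delta)$-DP mechanism with $n$ samples satisfies*
$$\inf_{D\in\mathcal H_w}\mathbb P[d_{\rm TV}(\hat D,D)\le\alpha]\le nw\delta/k.$$

*Proof.* By continuity, there is a prior $\pi$ with $w+r_{k-1}(\pi)>\alpha$ whose support is a finite subset of $(0,1)$ with at least two points. Draw $\xi_j=p_j$ independently from $\pi$.

We first show that $\hat D$ misses the key component. Given the sample and $\hat D$, the $p_j$ are independent. Their posteriors belong to a finite list of nondegenerate distributions that does not depend on $d$. Taking expectations under these posteriors, Cauchy–Schwarz gives
$$\mathbb E\sum_{z\in\{0,1\}^d}\min\{\hat D(z),P_p(z)\}\le\sum_z\sqrt{\hat D(z)}\ \mathbb E\sqrt{P_p(z)}\le\prod_j\left((\mathbb E\sqrt{p_j})^2+(\mathbb E\sqrt{1-p_j})^2\right)^{1/2}.$$
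Each factor is bounded away from $1$. So the first term of (4) is $w-o(1)$ with probability $1-o(1)$.

If $|T|<k$, then (5) makes the second term at least $r_{k-1}(\pi)-o(1)$, and the learner fails. The expected number of keys is $nw$, so Lemma 4.1 gives $\mathbb E|T|\le nw\delta+o(1)$. By Markov's inequality, the success probability is at most $nw\delta/k+o(1)$. Let $d\to\infty$. ∎

We now match this bound.

**Lemma 4.3.** *Let $k\ge1$ and $\alpha>w+r_k$. The threshold for learning $\mathcal H_w$ to error $\alpha$ with confidence $1-\beta$ is at most $(1-\beta)k/w$.*

*Proof.* Fix a small $\theta>0$ and a large $q$. If at least $(1-\theta)wq$ of the $q$ records are keys, then with probability $1-\beta+\theta$ the rule publishes $k$ of them, chosen uniformly. Otherwise it publishes nothing. Its rate is at most $(1-\beta+\theta)k/((1-\theta)w)$. Published keys are i.i.d. from $P_p$ and reveal $d$.

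By Lemma 3.5, it suffices to give a $(1,0)$-semi-private learner whose success probability, given $k$ public keys, is arbitrarily close to $1$. Fix a large $d_0$. If $d\le d_0$, the domain has bounded size, and a Laplace histogram of enough private records suffices.

If $d>d_0$, the learner ignores the private records. Let $U_j\in\{0,1\}^k$ list the $j$-th bits of the keys, and let $\nu$ be the empirical law of the $U_j$. Let $\nu_\pi$ be the law of $U$ under the prior $\pi$. Among maps $\varphi$ with $\mathbb E_\nu|\varphi|\le1$, choose one minimizing
$$\sup\left\{\mathbb E_\pi\Lambda(p,\varphi(U))\ :\ \|\nu_\pi-\nu\|_1\le\theta\right\}.$$
The objective is linear in $\pi$ and convex in $\varphi$, so the minimax theorem applies. For each admissible $\pi$, the map attaining $r_k(\pi)$ has $\mathbb E_\nu|\varphi|\le1+2\theta$. Repairing it shows that the minimax value is at most $r_k+4\theta$. Put mass $\varphi^\pm(U_j)/d$ on $\pm j$, and place any remaining mass arbitrarily.

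Let $\pi_p$ be the empirical law of $p_1,\dots,p_d$. By Hoeffding's inequality and a finite net of maps $\varphi$, the following hold with probability $1-o(1)$, uniformly in $p$:

- $\|\nu_{\pi_p}-\nu\|_1\le\theta$;
- $\frac1d\sum_j\Lambda(p_j,\varphi(U_j))\le\mathbb E_{\pi_p}\Lambda(p,\varphi(U))+\theta$ for every $\varphi$.

By (4), the error is then at most $w+r_k+5\theta<\alpha$. Finally, let $\theta\to0$. ∎

**Theorem 4.4.** *If $w+r_k<\alpha<w+r_{k-1}$, then the threshold for learning $\mathcal H_w$ to error $\alpha$ with confidence $1-\beta$ is exactly*
$$\kappa=\frac{(1-\beta)k}{w}.$$
*For $w=\alpha/2$, $\beta=0.1$ and every $\alpha\le0.1$, the threshold is $\Theta(1/\alpha^3)$.*

*Proof.* The formula follows from Lemmas 4.2 and 4.3. For the second claim, we show that for $k\ge1$,
$$\frac{1-w}{8\sqrt k}-\frac w2\le r_k\le\frac1{2\sqrt k}.$$
For the upper bound, take $\varphi=(1-w)(\bar U,1-\bar U)$, where $\bar U$ is the mean of the bits.

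For the lower bound, let $\pi$ be uniform on $\frac12\pm\Delta$, with $\Delta=1/(4\sqrt k)$. By the Hellinger bound, the two laws of $U$ are at distance at most $\sqrt{1-(1-4\Delta^2)^k}\le1/2$. So each coordinate of any $\varphi(U)$ has expected absolute error at least $(1-w)\Delta/2$ as an estimate of $(1-w)(p,1-p)$. Using $z_+=(|z|+z)/2$ and $\mathbb E|\varphi(U)|\le1$, we get $\mathbb E\Lambda\ge(1-w)\Delta/2-w/2$.

With $w=\alpha/2$, it follows that $w+r_k>\alpha$ at $k=\lfloor1/(100\alpha^2)\rfloor$, and $w+r_k<\alpha$ at $k=\lceil2/\alpha^2\rceil$. Apply the two lemmas again. ∎

Since $r_k\to0$, the exact formula covers all but countably many $\alpha\in(w,w+r_0)$.

We finish with a class in which hand-picking matters, because keys are useful only in matching pairs. Fix $\alpha\in(0,0.1]$ and an integer $L\ge1$, and set $w=\alpha/2$. A member of $\mathcal G_{\alpha,L}$ is specified by $d\ge2$ and strings $p,\rho_1,\dots,\rho_L\in\{0,1\}^d$. Lock samples are as before. A key, drawn with probability $w$, is a triple $(t,e,z)$. Its *label* $(t,e)$ is uniform in $[L]\times\{0,1\}$, and $z$ is $\rho_t\oplus ep$ with each bit flipped independently with probability $\alpha/8$. Equation (4) still holds.

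**Theorem 4.5.** *For every $\alpha\in(0,0.1]$ and $L\ge1$:*

1. *For every $\varepsilon>0$ and all large $n$, an $(\varepsilon,5/(\alpha n))$-DP mechanism with $n$ samples learns $\mathcal G_{\alpha,L}$ to error $\alpha$ with probability $0.99$.*
2. *Suppose a learner has $n_{\rm pub}$ i.i.d. public samples and is $(\varepsilon,\delta)$-DP in $N$ further samples. Then*
$$\inf_{D\in\mathcal G_{\alpha,L}}\mathbb P\left[d_{\rm TV}(\hat D,D)\le\tfrac13\right]\le\frac{\alpha^2n_{\rm pub}^2}{16L}+\frac{\alpha N\delta}2 .$$

*Proof.* For the first part, the rule picks $t\in[L]$ uniformly. If both labels $(t,0)$ and $(t,1)$ occur at least $0.9wq/(2L)$ times among its $q$ records, it publishes one uniformly chosen key with each label. On any input, a record is published with probability at most $2/(0.9wq)$. So the rate is below $4.5/\alpha$.

For large $q$, a pair is published with probability close to $1$. The XOR $\hat p$ of its two strings differs from $p$ in each coordinate independently, with probability at most $\alpha/4$. Output the lock distribution of $\hat p$. By (4), its error is at most $w+\|\hat p-p\|_1/d$, which is at most $\alpha$ with probability $1-o(1)$. For bounded $d$, use a private histogram instead. Lemma 3.5 and Fact A.1 give the required mechanism.

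For the second part, draw $p,\rho_1,\dots,\rho_L$ uniformly, and let $\xi_j$ list their $j$-th bits. Condition also on the labels of all keys. The noise gives full support, so Lemma 4.1 and (5) apply.

The set $T$ contains a private key with probability at most $wN\delta+o(1)$. Two public keys have labels $(t,0)$ and $(t,1)$ for some $t$ with probability at most $\binom{n_{\rm pub}}2w^2/(2L)$. Suppose neither happens. Then $U_T$ involves at most one of $\rho_t$ and $\rho_t\oplus p$ for each $t$, so it is independent of the uniform bit $p(\xi)$. Hence
$$\mathbb E\Lambda(p(\xi),\varphi(U_T))\ge1-w-\tfrac12\mathbb E|\varphi(U_T)|\ge\tfrac12-w-o(1)>\tfrac13 .$$
By (4) and (5), the learner fails. Substitute $w=\alpha/2$ and let $d\to\infty$. ∎

Taking $n_{\rm pub}=0$ shows that Corollary 3.9 becomes false if $1/1000$ is replaced by $5$. Taking $L$ large shows that two hand-picked records can be worth any prescribed number of random public ones.

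## A Standard Facts

The first fact is amplification by subsampling.

**Fact A.1** ([BBG18]). *Let $M$ be $(\varepsilon,\delta)$-DP on $n$ records. Running $M$ on $n$ records drawn without replacement from $N\ge n$ is $\left(\log(1+\frac nN(e^\varepsilon-1)),\ \frac nN\delta\right)$-DP.*

The second is correlated sampling.

**Fact A.2** ([AS19]). *Let $\mu$ be a probability measure. On one probability space there are random points $Y_1,Y_2,\dots$ and random indices $I_Q$, one for each distribution $Q\ll\mu$, such that $Y_{I_Q}\sim Q$ and $\mathbb P[I_Q\ne I_{Q'}]\le2d_{\rm TV}(Q,Q')$.*

To construct them, enumerate a Poisson process of triples (point, height, time) with intensity $\mu\times\mathrm{Leb}\times\mathrm{Leb}$. Let $I_Q$ index the earliest triple lying under the graph of $dQ/d\mu$.

The third follows from the triangle inequality. We take the normalization of the zero function to be $\mu$.

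**Fact A.3.** *Let $G,\hat G\ge0$ be $\mu$-integrable, with $g=\int G\,d\mu>0$. Their normalizations are within total variation distance $\|\hat G-G\|_1/g$.*

The last is confidence boosting.

**Fact A.4.** *A class that is learnable to error $\alpha$ with probability $0.9$ is learnable with expected error at most $4\alpha$.*

Indeed, run the learner $O(\log(2/\alpha))$ times and return an output that is within $2\alpha$ of more than half of the outputs. With probability at least $1-\alpha$, such an output exists and has error at most $3\alpha$.
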